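# The prediction horizon in periodic output regulation MPC – tight bounds in the period length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study model predictive control (MPC) for nonlinear output regulation with a $T$-periodic exosystem. The cost penalizes the output and, with a weight $R$, the change of the input over one period. Köhler, Müller and Allgöwer proved that this scheme is stabilizing for long enough horizons $N$. We determine how the worst-case horizon scales with $T$, for Lipschitz plants without state constraints that admit a regulator solution and satisfy global stabilizability, detectability and nonresonance conditions with fixed constants. For every $R\ge1$, we construct a smooth, stable, minimum phase plant of order one for which every horizon $2\le N\le T$ has a locally exponentially stable steady state with nonzero error. Conversely, for each $R>0$, a horizon proportional to $T$ ensures global exponential stability, whereas existing estimates give order $T^2$ or $T\log T$. Finally, if $R$ is below a threshold, the required horizon is bounded independently of $T$, and for large $T$ its worst-case order is exactly $\log(1/R)$.

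## I. Introduction

#### Motivation

The MPC scheme in [1, Sec. IV] solves nonlinear output regulation problems with $T$-periodic exogenous signals by penalizing $y_t$ and $u_t-u_{t-T}$. It needs neither the solution of the regulator equations nor terminal ingredients. The size of its optimization problem is set by the horizon $N$, and for this reason long periods are regarded as unproblematic in [1], although it is noted there that the sufficient horizon may increase. The computational advantage over methods that optimize a whole periodic orbit therefore depends on whether $N$ can be much smaller than $T$. We answer this question in the worst case.

#### Related work

Input increments over one period also appear in repetitive MPC [2], and the scheme in [1] was recently extended to data-driven control of linear plants [3]. The analysis in [1] rests on the cost detectability condition of [4]. The resulting horizon bounds were sharpened in [1, App. A] using observability and in [5] using linear programming. For the scheme considered here, these estimates grow at least like $T\log T$ (Sec. II-B). We are not aware of an earlier lower bound in terms of $T$.

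Our counterexample builds on an effect found by Müller and Grüne [6, Ex. 4] for a finite-state economic MPC problem, compare also [7]: an optimal plan may begin by waiting, and then the closed loop waits forever. We show that this can happen with a quadratic tracking cost and a feasible reference. Our upper bounds use exponential weights, as in the study of decaying sensitivity [8], compare also [9], [10]. We combine them with the classical device of comparing a minimizer with a cut-off copy of itself [11].

#### Contribution

We fix the constants in Assumptions 1–4 below. These conditions are global and allow input constraints, but no state constraints. We prove three results.

1. For each $R\ge1$, one plant defeats all horizons $2\le N\le T$, for all periods $T$ (Theorem 1). It is a two-tap filter followed by a smooth increasing sensor. With a sensor that is only Lipschitz, even local attractivity fails (Corollary 1).
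2. For each $R>0$, every horizon $N\ge C_RT$ is globally stabilizing (Theorem 2). This matches the lower bound.
3. For small $R$, a horizon independent of $T$ is globally stabilizing (Theorem 3). For large $T$, order $\log(1/R)$ is sufficient, and it is necessary in the worst case (Proposition 4).

#### Outline

Section II states the setup. Section III contains the lower bound and Section IV the matching upper bound. Section V treats small weights, and Section VI concludes.

#### Notation

The Euclidean norm is $\|\cdot\|$, and $r_+=\max\{r,0\}$. Constants $C$ depend only on $(L,\rho)$ from Assumptions 1–4, and constants $C_R$ may also depend on $R$. Both may change from line to line.

## II. Output regulation MPC with periodic input increments

Section II-A introduces the scheme and the assumptions. Section II-B evaluates the known horizon bounds.

### A. Setup

Consider the system
$$x_{t+1}=f(x_t,u_t,w_t),\qquad w_{t+1}=s(w_t),\qquad y_t=h(x_t,u_t,w_t),\tag{1}$$
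with inputs in a closed set $\mathbb U$. At time $t$, the controller solves
$$V_N(t)=\min_{u_{\cdot|t}\in\mathbb U^N}\sum_{k=0}^{N-1}\|y_{k|t}\|^2+R\|u_{k|t}-u_{k-T|t}\|^2\tag{2}$$
and applies the first element of a global minimizer. The prediction starts at $(x_t,w_t)$, and $u_{-j|t}=u_{t-j}$, $1\le j\le T$, are stored inputs. The weight $R>0$ is scalar, since matrix weights can be absorbed in the coordinates. We write $\Delta u_t=u_t-u_{t-T}$ and $\ell_t=\|y_t\|^2+R\|\Delta u_t\|^2$.

Fix $L\ge1$ and $\rho\in(0,1)$.

**Assumption 1** (Periodic regulator solution). The $T$-fold composition of $s$ is the identity. There are maps $\pi_x,\pi_u$ with $\pi_u(w)\in\mathbb U$ and
$$\pi_x(s(w))=f(\pi_x(w),\pi_u(w),w),\qquad h(\pi_x(w),\pi_u(w),w)=0.$$
The maps $f,h$ are $L$-Lipschitz in $(x,u)$.

The cost in (2) is then continuous and coercive, so a minimizer exists. Define
$$e_t=x_t-\pi_x(w_t),\qquad v_t=u_t-\pi_u(w_t),\qquad \sigma_t=\|e_t\|^2+\sum_{j=1}^T\|v_{t-j}\|^2.$$
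A *trajectory* is a solution of (1) with arbitrary $(x_0,w_0)$ whose applied and stored inputs lie in $\mathbb U$. Trajectories that are compared share the same $w$. In the coordinates $(e,v)$ the dynamics are $T$-periodic, $(e,v,y)\equiv0$ is a trajectory, and $\Delta u_t=v_t-v_{t-T}$.

**Assumption 2** (Incremental stabilizability). For every trajectory $(e,v)$ and every $\tilde e_0$, some trajectory $(\tilde e,\tilde v)$ starting at $\tilde e_0$ satisfies
$$\|\tilde e_k-e_k\|+\|\tilde v_k-v_k\|\le L\rho^k\|\tilde e_0-e_0\|,\qquad k\ge0.$$

**Assumption 3** (Detectability). Every trajectory satisfies
$$\|e_k\|^2\le L\rho^k\|e_0\|^2+L\sum_{i=0}^{k-1}\rho^{k-i}\big(\|v_i\|^2+\|y_i\|^2\big),\qquad k\ge0.$$

**Assumption 4** (Nonresonance). Every trajectory satisfies
$$\sum_{k=0}^{K-1}\|v_k\|^2\le L\sigma_0+L\sum_{k=0}^{K-1}\big(\|y_k\|^2+\|\Delta u_k\|^2\big),\qquad K\ge1.$$

Without state constraints, Assumption 2 follows from [1, Ass. 2] with $\delta_{loc}=\infty$. Assumptions 3 and 4 follow from [1, Ass. 5 and 10] by iterating the dissipation inequalities against the regulator solution. None of these implications introduces a dependence on $T$. For a particular plant, $L$ may itself grow with $T$, for instance near a resonance. Fixing $(L,\rho)$ isolates the effect of the period.

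We call a horizon *stabilizing* if, for some $c>1$, the closed loop satisfies
$$\sigma_t\le c\,(1-1/c)^{\lfloor t/T\rfloor}\sigma_0\tag{3}$$
for all initial conditions and all choices of minimizers.

### B. Existing bounds

The analyses in [1], [4], [5] use a bound $V_N\le\gamma_s\sigma$ and a storage function with $0\le W\le\gamma_o\sigma$ and $W_{t+1}-W_t\le\ell_t-\epsilon_o\sigma_t$. Suppose that $e_0=0$, that $v_{-1}$ is the only nonzero stored error, and that the stored inputs are replayed. Then $\ell_t=0$ and $\sigma_t=\sigma_0$ for $T-1$ steps. Hence $\epsilon_o\le\gamma_o/(T-1)$.

With the other constants of order one, the bound in [1, Thm. 1] has order $\epsilon_o^{-2}$, which is at least of order $T^2$. The bound in [5, Thm. 3] has order $\epsilon_o^{-1}\log\epsilon_o^{-1}$, which is at least of order $T\log T$. The bound in [1, App. A] needs an observability lag of at least $T$ and is also at least of order $T\log T$.

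## III. Lower bound – a minimum phase plant

Section III-A introduces the plant class. Section III-B solves an auxiliary optimal control problem, which Section III-C embeds in (2). Section III-D discusses the result.

### A. Wiener systems

Let $d(w)$ be any $T$-periodic scalar disturbance, let $\mathbb U=\mathbb R$, and consider
$$x_{t+1}=u_t+d(w_t),\qquad y_t=\phi\big(2(u_t+d(w_t))-x_t\big).\tag{4}$$
Here $\phi(0)=0$, and all difference quotients of $\phi$ lie in an interval $[\underline c,\overline c]\subset(0,\infty)$. With $\pi_x=0$ and $\pi_u=-d$, we have $e_{t+1}=v_t$ and $y_t=\phi(2v_t-e_t)$. The zero dynamics $e_{t+1}=e_t/2$ are stable.

Assumptions 1–3 are immediate. Since $(2v-e)^2\ge2v^2-e^2$, we also have
$$e_{t+1}^2-e_t^2\le-v_t^2+y_t^2/\underline c^{\,2},$$
which gives Assumption 4. All constants are independent of $T$. The same computations apply to the difference of two trajectories, so the incremental conditions [1, Ass. 2, 5, 10] hold as well.

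### B. An auxiliary problem

For $N\ge2$, put $a=0.6$ if $N$ is odd and $a=1.5$ if $N$ is even. Let $b=a+5.5$. For small $\delta>0$, define $F=\min\{F_0,F_1,F_2\}$, where
$$F_0(\zeta)=a-\delta\zeta,\qquad F_1(\zeta)=\delta\exp(-\zeta/\delta),\qquad F_2(\zeta)=\delta\exp((5-\zeta)/\delta)-b-\delta\zeta.$$
Each $F_i$ is convex and strictly decreasing. Given data $(p_{-1},r_0,\dots,r_{N-1})$, we minimize
$$J(p)=\sum_{k=0}^{N-1}F(\zeta_k)+(p_k-r_k)^2,\qquad\zeta_k=2p_k-p_{k-1}.\tag{5}$$

For small $\delta$, the function $F$ resembles a staircase with levels $a,0,-b$ and steps at $0$ and $5$. With zero data, it pays to repeat the pair $(-1,2)$. The values of $a$ are chosen such that the optimal plan first stays at rest for one step.

For a *word* $\alpha\in\{0,1,2\}^N$, let $J_\alpha$ be (5) with $F_{\alpha_k}$ in place of $F$ at time $k$. Then $J=\min_\alpha J_\alpha$, and each $J_\alpha$ is smooth and strongly convex.

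**Proposition 1.** *For all sufficiently small $\delta$, the following holds for every $N\ge2$. If all data equal a number $\bar p$ with $|\bar p|\le\sqrt\delta$, then the only word minimizing $\min_pJ_\alpha(p)$ is $1(02)^{(N-1)/2}$ for odd $N$, and $12(02)^{N/2-1}$ for even $N$.*

*Proof.* All $O(\cdot)$ constants in this proof are absolute.

**Part I.** Set $\beta=\bar p+\delta/2$, $q_k=p_k-\beta$ and $G_i(\zeta)=F_i(\zeta)+\delta\zeta$. Up to a constant independent of $\alpha$,
$$J_\alpha=\sum_{k=0}^{N-1}\big[q_k^2+G_{\alpha_k}(\beta+2q_k-q_{k-1})\big]-\delta q_{N-1},\qquad q_{-1}=-\delta/2.$$
Since $G_0\equiv a$, cutting $\alpha$ before each letter $0$ splits this into independent problems. The first block, called the *head*, is a possibly empty word in the letters $1,2$. Every other block, called a *body*, consists of a $0$ followed by such a word.

Let $(g_0,g_1,g_2)=(a,0,-b)$ and $(\tau_0,\tau_1,\tau_2)=(0,0,5)$. The inequality $\delta\exp(-\zeta/\delta)+\nu\zeta\ge\delta\nu(1-\ln\nu)$ for $\nu\ge0$ gives
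$$G_i(\zeta)\ge g_i+2m(\tau_i-\zeta)-O(\delta),\qquad i\in\{1,2\},\quad m\in[0,5].$$
On a block of length $l$, choose $m_k\in[0,5]$, with $m_k=0$ at the letter $0$ and after the block. Minimizing over each $q_k$ shows that the optimal block cost is at least $X-l/4-O(\sqrt\delta)\,l$, where
$$X=\sum_k\Big[\tfrac14+g_{\alpha_k}+2m_k\tau_{\alpha_k}-(2m_k-m_{k+1})^2\Big].\tag{6}$$

**Part II.** On a body, take $m_k=0,\ 0.4,\ 1$ at the letters $0,1,2$, respectively. Then $X$ is the weight of a closed walk that visits $0$ once. The edge weights are as follows.

| from / to | $0$ | $1$ | $2$ |
|---|---|---|---|
| $0$ | $a+0.25$ | $a+0.09$ | $a-0.75$ |
| $1$ | $-0.39$ | $0.09$ | $0.21$ |
| $2$ | $0.75-a$ | $2.19-a$ | $3.75-a$ |

The loops have the diagonal weights. The cycles $02$, $01$, $12$ have weights $0$, $a-0.3$, $2.4-a$, and both triangles have weight $1.05$.

Decompose the walk into simple cycles. The cycle $02$ occurs at most once. Unless the body is $02$, the decomposition contains a cycle other than $02$ and the loop at $1$. Thus $X(02)=0$, and every other body has
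$$X\ge\max\{0.3,\ 0.09(l-2)\}.$$

**Part III.** On a head, set $\bar q_{-1}=0$, $\bar q_k=(\tau_{\alpha_k}+\bar q_{k-1})/2$, and $m_k=(\bar q_k+m_{k+1})/2$. These numbers lie in $[0,5]$. Summation by parts gives $\sum_km_k\tau_{\alpha_k}=\sum_k\bar q_k^2$, and so
$$X=\sum_k\big(\tfrac14+g_{\alpha_k}+\bar q_k^2\big).$$
A letter $1$ contributes at least $1/4$, and a letter $2$ at least $1-a$. A letter following a $2$ contributes at least a further $25/16$, which we charge to that $2$. Every nonfinal $2$ then contributes more than $1$. This gives:

- For $a=0.6$: $X(\emptyset)=0$, $X(1)=0.25$, and all other heads have $X\ge0.4$.
- For $a=1.5$: $X(2)=-0.5$, $X(12)=-0.25$, and all other heads have $X\ge0$.

Moreover, all heads and bodies satisfy $X\ge0.09\,l-1$.

**Part IV.** For the blocks $02$, $1$ and $12$, the lower bound from Part I is attained up to $O(\sqrt\delta)$. To see this, use $q=(-1,2)$, $q=0$ and $q=(0,2.5)$, respectively, with $2\sqrt\delta$ added to each entry. In particular, all nonfinal bodies $02$ have the same optimal cost $D_*=-1/2+O(\sqrt\delta)$.

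Define the *excess* of a block as its optimal cost minus $lD_*/2$. A word is optimal exactly when its total excess is minimal. Nonfinal bodies $02$ have excess exactly zero. Since $l\le(X+1)/0.09$, every block has excess at least $X-O(\sqrt\delta)(X+1)$. In particular, every body other than $02$ has excess at least $0.3-O(\sqrt\delta)>0$. The following values are therefore accurate up to $O(\sqrt\delta)$, uniformly in $N$.

For odd $N$, the claimed word has excess $0.25$. A word with a body other than $02$ has excess at least $0.3$. Any remaining word has a head of odd length different from the word $1$, and thus excess at least $0.4$.

For even $N$, the claimed word has excess $-0.25$. A word with a body other than $02$ has excess at least $-0.5+0.3=-0.2$. Any remaining word has a head of even length different from $12$, and thus excess at least $0$. ∎

**Proposition 2.** *Fix $\delta$ sufficiently small. For every $N\ge2$, there are $\bar p$ and $\gamma<1$ with the following properties. For data near $(\bar p,\dots,\bar p)$, the cost $J$ has a unique minimizer $p^*$, which depends continuously on the data and satisfies*
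$$|p_0^*-\bar p|\le\gamma\max\{|p_{-1}-\bar p|,\ |r_0-\bar p|,\ |r_1-\bar p|\}.\tag{7}$$
*For the constant data $\bar p$, all $\zeta_k^*$ lie in a finite set $\mathcal S_a$ that depends only on the parity of $N$, and $F$ is smooth near $\mathcal S_a$.*

*Proof.* **Part I.** First minimize $J_\alpha$ for the word in Proposition 1. For even $N$, put $A_0=\exp(-\zeta_0/\delta)$ and $A_1=\exp((5-\zeta_1)/\delta)$. The optimality conditions for the head are
$$2(p_0-r_0)=2A_0-A_1-\delta,\qquad2(p_1-r_1)=2A_1+\iota\delta,\tag{8}$$
where $\iota=2$ for $N=2$ and $\iota=1$ otherwise. For odd $N$, only the first equation is present, with $A_1:=0$.

We seek constant data $\bar p$ with $p_0=\bar p$. This requires $A_0=(A_1+\delta)/2$ and $\bar p=-\delta\ln A_0$. For odd $N$, we obtain $\bar p=\delta\ln(2/\delta)$. For even $N$, the remaining condition is
$$2A_1+\iota\delta+\delta\ln\frac{2A_1}{A_1+\delta}=5.$$
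It has a solution $A_1\in[2,3]$ by the intermediate value theorem. In all cases, $|\bar p|\le\sqrt\delta$.

Let $\kappa_0=A_0/\delta\ge1/2$ and $\kappa_1=A_1/(\delta+2A_1)\in[0,1/2)$. Differentiating (8) and eliminating $p_1$ yields
$$(2+4\kappa_0+\kappa_1)\,\mathrm dp_0=2\kappa_0\,\mathrm dp_{-1}+2\,\mathrm dr_0+2\kappa_1\,\mathrm dr_1.$$
The three partial derivatives are nonnegative. Their sum is less than one because $\kappa_1<2\kappa_0$. This gives (7) for $J_\alpha$.

**Part II.** There are finitely many words, and their optimal values are continuous in the data. By Proposition 1, $\alpha$ therefore remains the only optimal word for nearby data, and $J$ has the same unique minimizer as $J_\alpha$.

Only three values of $\bar p$ occur. For each of them there are at most three block problems: the head, a nonfinal body $02$, and a final body $02$. Hence the $\zeta_k^*$ range over a finite set. If two of the $F_i$ attained the minimum at some $\zeta_k^*$, a second word would be optimal. Thus $F$ is smooth near each $\zeta_k^*$. ∎

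### C. Theoretical analysis

**Theorem 1.** *There are absolute constants $0<\underline c<\overline c$ with the following property. For every $R\ge1$, there is $\phi\in C^\infty(\mathbb R)$ with $\phi(0)=0$ and $\underline c\le\phi'\le\overline c$ such that, for all $2\le N\le T$, the closed loop (2), (4) has a locally exponentially stable equilibrium $e\equiv v\equiv\bar v$ with $y\equiv\phi(\bar v)\ne0$.*

*Proof.* **Part I.** For each of the two values of $a$, choose $Z$ so large that $\mathcal S_a\subset(-Z,Z)$, $F(-Z)=F_0(-Z)$ and $F(Z)=F_2(Z)$. Set
$$M=2\max_{|\zeta|\le Z}|F(\zeta)|,\qquad c_a=Z+\frac{2(MR+F(Z))}{\delta},\qquad\Phi_a(z)=R\big(MR+F(c_a-z)\big).$$
Between $z_\pm=c_a\pm Z$, define $\phi_a=\sqrt{\Phi_a}$. Beyond $z_\pm$, continue $\phi_a$ affinely with slope $R\delta/(2\phi_a(z_\pm))$. The choice of $c_a$ gives $\phi_a(0)=0$.

On $[z_-,z_+]$, we have $MR^2/2\le\Phi_a\le3MR^2/2$. Hence the slopes of $\phi_a$ lie between positive constants independent of $R$. Beyond $z_\pm$, the bounds $F\le F_0$, $F\le F_2$ and $F_2'\le-\delta$ give
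$$\Phi_a(z)\le\Phi_a(z_\pm)+R\delta(z-z_\pm)\le\phi_a(z)^2.$$
In particular, $\Phi_a(0)\le-\Phi_a(z_-)<0$. Since $\Phi_a$ is increasing, both functions $\Phi_a$ are negative on $(-\infty,z_0]$ for some $z_0>0$.

Put $\phi(z)=\phi_{0.6}(z)$ for $z\ge0$ and $\phi(z)=-\phi_{1.5}(-z)$ for $z\le0$. Then, for all $z\in\mathbb R$,
$$\phi(z)^2\ge\Phi_{0.6}(z),\qquad\phi(-z)^2\ge\Phi_{1.5}(z),\tag{9}$$
with equality for $z$ near the respective finite set $c_a-\mathcal S_a$.

**Part II.** The function $\phi$ fails to be smooth at finitely many points, none of which is one of the contact points just described. At each of them, take a smooth cutoff $0\le\psi\le1$ that has small support and equals one near the point. Replace $\phi$ by $\phi+\psi(\phi^\varepsilon-\phi+\varepsilon')$, where $\phi^\varepsilon$ is a mollification at scale $\varepsilon$.

At a nonzero point, choose the constant $\varepsilon'=O(\varepsilon)$ such that $|\phi|$ does not decrease. At the origin, choose it to preserve $\phi(0)=0$, and take the support inside $(-z_0,z_0)$. The new derivative is $(1-\psi)\phi'+\psi(\phi^\varepsilon)'+O(\varepsilon)$. For small $\varepsilon$, the slope bounds thus change by at most a factor of two. Inequalities (9) and their equality cases are preserved.

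**Part III.** Let $N\le T$ be odd. Substitute
$$p_k=c_a-v_{k|t},\qquad p_{-1}=c_a-e_t,\qquad r_k=c_a-v_{t+k-T}.$$
Since $N\le T$, all $r_k$ are stored data. By (9), the cost in (2) is at least $R(NMR+J(p))$. For data near $\bar p$, equality holds at $p^*$ by Proposition 2. Hence $p^*$ is the unique minimizer of (2).

Set $\bar v=c_a-\bar p$. By (7), every sufficiently small maximum-norm ball around $(\bar v,\dots,\bar v)$ in the variables $(e_t,v_{t-1},\dots,v_{t-T})$ is invariant. The distance to its center contracts by $\gamma$ every $T$ steps. Since $\bar p=\zeta_0^*\in\mathcal S_a$, we have $\phi(\bar v)^2\ge MR^2/2>0$.

For even $N$, apply the same argument to $(-e,-v)$. ∎

**Corollary 1.** *For every $R\ge1$, there is $\phi$ with $\phi(0)=0$ and difference quotients in $[\underline c/2,2\overline c]$ such that, for all $2\le N\le T$, closed-loop equilibria with $y\ne0$ accumulate at the regulator manifold $\sigma=0$.*

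*Proof.* Choose $z_1$ beyond all contact points such that $(\underline cz/2)^2\ge\Phi_a(z)$ for $z\ge z_1$ and both values of $a$. Keep $\phi$ from Theorem 1 on $z_0\le|z|\le z_1$. Interpolate linearly from $(\pm z_1,\phi(\pm z_1))$ to $(\pm\Lambda z_0,\Lambda\phi(\pm z_0))$, and extend by $\phi(\Lambda z)=\Lambda\phi(z)$.

For large $\Lambda$, the slope bounds hold. Hence (9) and its equality cases persist, and $\bar v$ remains an equilibrium. Scaling $(e,v)$ by $\Lambda$ multiplies the cost by $\Lambda^2$. Thus every $\Lambda^{-j}\bar v$ is an equilibrium as well. ∎

### D. Discussion

**Remark 1** (Consequence for [1]). The small equilibria in Corollary 1 are unaffected by compact input constraints that contain the regulator input in their interior. For this plant and $T\ge2$, the threshold in [1, Cor. 2] must therefore satisfy $N_{\overline Y}\ge T$ for every $\overline Y>0$.

**Remark 2** (Cause of the failure). The periodic steady-state cost $\sum_{k\bmod T}\phi(2v_k-v_{k-1})^2$ in Theorem 1 has no critical point except $v=0$. The controller is thus not trapped in a local minimum. At every step it plans a profitable change of the input, but schedules it for the next step. The basin of attraction exhibited in the proof may shrink with $N$.

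**Remark 3** (The horizon $N=1$). Add a decoupled channel $x'_{t+1}=u'_t$, $y'_t=x'_t$. This preserves Assumptions 1–4 with constants independent of $T$, and $N=1$ gives $u'_t=u'_{t-T}$. For the resulting two-input plant, no horizon $N\le T$ is stabilizing.

## IV. Upper bound – horizons linear in the period

The logarithm in the existing bounds arises because the end of the prediction is estimated by the whole stored error $\sigma_t$. Along the closed loop, this counts every input $T$ times. Section IV-A derives estimates that also localize in the phase within the period. Section IV-B uses them to prove stability. Assumptions 1–4 hold throughout Sections IV and V.

### A. Weighted estimates

**Lemma 1.** *There is $\theta\in[\max\{\rho,1/2\},1)$, depending only on $(L,\rho)$, with the following property. Let $(\hat e_k,\hat v_k)$ be any sequence with admissible inputs, and let $\hat y_k$ be its outputs. Given $\tilde e_0$, put $d_0=\|\tilde e_0-\hat e_0\|$. For $k\ge1$, let $d_k$ be the distance from $\hat e_k$ to the successor state of $(\hat e_{k-1},\hat v_{k-1})$. Then some trajectory starting at $\tilde e_0$ satisfies*
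$$\|\tilde e_k-\hat e_k\|+\|\tilde v_k-\hat v_k\|+\|\tilde y_k-\hat y_k\|\le C\sum_{i=0}^k\theta^{k-i}d_i.$$

*Proof.* Choose an integer $\nu$ with $L\rho^\nu\le1/2$, and put $\theta=2^{-1/\nu}$. On $[j\nu,(j+1)\nu]$, the trajectory from $\hat e_{j\nu}$ with inputs $\hat v$ differs from $\hat e_k$ by at most $L^\nu\sum_{j\nu<i\le k}d_i$. Track this trajectory using Assumption 2. Then $a_j=\|\tilde e_{j\nu}-\hat e_{j\nu}\|$ satisfies
$$a_{j+1}\le a_j/2+L^\nu\sum_{j\nu<i\le(j+1)\nu}d_i.$$
Within the interval, the state and input deviations are at most $La_j+L^\nu\sum_{j\nu<i\le k}d_i$. Iteration and the Lipschitz bound on $h$ give the claim. ∎

Define $\mu_0$ by $\exp(2\mu_0)=\theta^{-1/2}$. For $\mu\in(0,\mu_0]$, $\lambda\in[\exp(-\mu T),1]$ and an integer $n\ge0$, set
$$\omega_k=\lambda^{(N-k)/T}\exp\big(-\mu\operatorname{dist}(k,[N-n,N]+T\mathbb Z)\big),\qquad k\le N.$$
These weights lie in $(0,1]$, with $\omega_N=1$. Neighbouring weights differ by a factor of at most $\exp(2\mu)$. Moreover,
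$$\omega_{k-T}=\lambda\omega_k,\qquad\omega_k\le\theta^{-|k-i|/2}\omega_i,\qquad|\omega_k-\omega_{k-1}|\le4\mu\omega_k\le\omega_k,\tag{10}$$
$$\sum_{k=-T}^{-1}\omega_k\le\lambda^{N/T}(n+1+2/\mu).\tag{11}$$

For an optimal prediction, we drop the index $|t$ and define
$$I=\omega_0\|e_0\|^2,\qquad H=\sum_{k=-T}^{-1}\omega_k\|v_k\|^2,\qquad S=\sum_{k=0}^{N-1}\omega_k\ell_k,\qquad P=\sum_{k=0}^N\omega_k\|e_k\|^2+\sum_{k=0}^{N-1}\omega_k\|v_k\|^2.$$
Thus $I$ and $H$ measure the initial data, $S$ the cost, and $P$ the predicted error. The variation of the weights produces two error terms,
$$E=\sum_{k=1}^{N-1}|\omega_k-\omega_{k-1}|\,\|e_k\|^2,\qquad B=\frac1\lambda\Big(H+(1-\lambda)\sum_{k=0}^{N-1-T}\omega_k\|v_k\|^2\Big).$$

**Proposition 3.** *Every optimal prediction satisfies*
$$P\le C\big(I+E+B+(1+1/R)S\big),\tag{12}$$
$$S\le C\big((1+R)(I+E)+RB\big).\tag{13}$$
*The constant $C$ is independent of $T,N,R,\mu,\lambda,n$.*

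*Proof.* **Part I.** Let $\eta$ be uniformly distributed on $(0,1)$. Put $\chi_k=1$ if $\omega_k>\eta$, and $\chi_k=0$ otherwise. Then $\mathbb E\chi_k=\omega_k$ and $\chi_{k-T}\le\chi_k$. Set $j_0=\chi_0$ and $j_i=|\chi_i-\chi_{i-1}|$ for $i\ge1$. We have
$$\mathbb Ej_i\le\omega_i,\qquad\sum_{i=0}^{N-1}(\mathbb Ej_i)\|e_i\|^2=I+E.$$
We apply Lemma 1 twice: to $(\chi_ke_k,\chi_kv_k)$ with initial state $\chi_0e_0$, and to $((1-\chi_k)e_k,(1-\chi_k)v_k)$ with initial state $e_0$. Both sequences have admissible inputs, and $d_i\le j_i\|e_i\|$. In both cases, the deviations are bounded by
$$D_k=C\sum_{i=0}^k\theta^{k-i}j_i\|e_i\|,\qquad D_k:=0\ \text{ for }k<0.$$
By the Cauchy–Schwarz inequality and (10),
$$(\mathbb ED_k)^2\le C\Big(\sum_i\theta^{k-i}\omega_i\Big)\sum_i\theta^{k-i}(\mathbb Ej_i)\|e_i\|^2\le C\omega_k\sum_i\theta^{k-i}(\mathbb Ej_i)\|e_i\|^2.$$
Together with Young's convolution inequality, this gives
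$$\sum_{k=0}^{N-1}\Big(\mathbb E[D_k^2]+\frac{(\mathbb ED_k)^2}{\omega_k}\Big)\le C(I+E).\tag{14}$$

**Part II.** Give the first trajectory the stored inputs $\chi_kv_k$, $k<0$. Note that
$$\chi_kv_k-\chi_{k-T}v_{k-T}=\chi_k\Delta u_k+(\chi_k-\chi_{k-T})v_{k-T},$$
and that $\mathbb E\sum_{k=0}^{N-1}(\chi_k-\chi_{k-T})\|v_{k-T}\|^2\le B$. Apply Assumption 4 to this trajectory and take expectations. Using (14) and $H\le B$, we obtain
$$\sum_{k=0}^{N-1}\omega_k\|v_k\|^2\le C\big(I+E+B+(1+1/R)S\big).$$
Assumption 3, (10) and $\rho\le\theta$ give $\sum_{k=0}^N\omega_k\|e_k\|^2\le C(I+S+\sum_{k=0}^{N-1}\omega_k\|v_k\|^2)$. This proves (12).

**Part III.** Give the second trajectory the true stored inputs, so that it is feasible for (2). Before the correction from Lemma 1, its stage cost is exactly $(1-\chi_k)\ell_k+b_k$, where
$$b_k=\begin{cases}R\chi_k\|v_{k-T}\|^2,&k<T,\\R(\chi_k-\chi_{k-T})\|v_{k-T}\|^2,&k\ge T.\end{cases}$$
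We have $\mathbb E\sum_kb_k\le RB$. The correction changes the square root of the stage cost by at most $\Gamma_k=(1+\sqrt R)(D_k+D_{k-T})$. The corrected stage cost is therefore at most
$$(1-\chi_k)\ell_k+2b_k+2\Gamma_k^2+2\Gamma_k\sqrt{\ell_k}.$$
The original prediction is optimal, and $\ell_k$ does not depend on $\eta$. Summing and taking expectations gives
$$S\le2RB+2\sum_k\mathbb E[\Gamma_k^2]+2\sum_k\sqrt{\ell_k}\,\mathbb E\Gamma_k\le2RB+\frac S2+2\sum_k\Big(\mathbb E[\Gamma_k^2]+\frac{(\mathbb E\Gamma_k)^2}{\omega_k}\Big).$$
By (14) and $\omega_{k-T}\le\omega_k$, the last sum is at most $C(1+R)(I+E)$. This proves (13). ∎

### B. Theoretical analysis

We write $I_t,H_t$ for the values of $I,H$ at closed-loop time $t$, and define along the closed loop
$$\Pi_K=\sum_{t=0}^K\|e_t\|^2+\sum_{t=-T}^{K-1}\|v_t\|^2.$$

**Theorem 2.** *Let Assumptions 1–4 hold and let $R>0$. There is $C_R$ such that every $N\ge C_RT$ is stabilizing. Both $C_R$ and the constant $c$ in (3) depend only on $(L,\rho,R)$.*

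*Proof.* **Part I.** Let $N\ge T$, $n=0$ and $\lambda=\exp(-\mu)$. Then $E\le4\mu P$ and $B\le2H+2\mu P$. Proposition 3 gives $P\le C_R(I+H+\mu P)$, with a constant independent of $\mu$. Fix $\mu$ small enough, depending only on $(L,\rho,R)$, to obtain $P\le C_R(I+H)$.

At time $t+1$, shift the previous plan and append $u_{N|t}:=u_{N-T|t}$. The added cost is at most $C(\|e_{N|t}\|^2+\|v_{N-T|t}\|^2)\le CP$. Hence
$$V_N(t+1)\le V_N(t)-\ell_t+C_R(I_t+H_t).$$

**Part II.** Assumption 2, applied to the zero trajectory, gives $V_N(0)\le C(1+R)\sigma_0$. Summing over $t$ and using (11), we obtain
$$\sum_{t=0}^{K-1}\ell_t\le C_R\sigma_0+C_R\Big(\sum_{k=-T}^0\omega_k\Big)\Pi_K\le C_R\sigma_0+C_R\exp(-\mu N/T)\,\Pi_K.$$
Assumptions 3 and 4 give $\Pi_K\le C_R(\sigma_0+\sum_{t<K}\ell_t)$. Once $N/T$ exceeds a constant depending only on $(L,\rho,R)$, the last term above can be absorbed. Then $\Pi_K\le c\sigma_0$ for all $K$.

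**Part III.** The same bound holds from any initial time. Thus
$$\Pi^t:=\sum_{k\ge t}\|e_k\|^2+\sum_{k\ge t-T}\|v_k\|^2$$
satisfies $\sigma_t\le\Pi^t\le c\sigma_t$. It is nonincreasing in $t$, and $\Pi^{t+T}\le\Pi^t-\sigma_t\le(1-1/c)\Pi^t$. This gives (3). ∎

**Remark 4** (Relation to [5]). The linear program in [5] is tight for a one-step decrease argument that uses only cost controllability and cost detectability. Theorem 2 does not contradict this. It sums over the closed loop, and it uses that the dynamics and the cost couple time $k$ only to $k\pm1$ and $k\pm T$.

## V. Small input regularization

This section shows that the dependence on $T$ disappears for small $R$. Section V-A draws a consequence from nonresonance, and Section V-B proves stability. Section V-C gives a matching example, and Section V-D collects the results.

### A. Nonresonance and invertibility

**Lemma 2.** *There is $T_0$, depending only on $(L,\rho)$, such that for $T\ge T_0$ every trajectory satisfies*
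$$\sum_{k=0}^{K-1}\big(\|e_k\|^2+\|v_k\|^2\big)\le C\Big(\|e_0\|^2+\|e_K\|^2+\sum_{k=0}^{K-1}\|y_k\|^2\Big),\qquad K\ge1.\tag{15}$$

*Proof.* First let $K\le T$. Pad $(e_k,v_k)_{0\le k<K}$ with zeros to length $T$, and extend it periodically, also to the stored inputs. The squares of the defects $d_k$ sum to at most $2(\|e_0\|^2+\|e_K\|^2)$ per period. Apply Lemma 1, and then Assumption 4 over $j$ periods. This gives
$$j\sum_{k<K}\|v_k\|^2\le C\tilde\sigma_0+Cj\Big(\|e_0\|^2+\|e_K\|^2+\sum_{k<K}\|y_k\|^2\Big),$$
where $\tilde\sigma_0$ does not depend on $j$. Divide by $j$, let $j\to\infty$, and use Assumption 3 to obtain (15).

For $K>T$, split the interval at all times congruent to $i$ modulo $T$, and apply the first case to each piece. Averaging over $i$ yields (15) with an additional term $(2C/T)\sum_{0<k<K}\|e_k\|^2$. This term can be absorbed if $T\ge4C$. ∎

### B. Theoretical analysis

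**Theorem 3.** *Let Assumptions 1–4 hold. There is $R_0\in(0,1/2]$, depending only on $(L,\rho)$, such that the following holds for $0<R\le R_0$.*

*(a) Every $N\ge C\ln(1/R)$ is stabilizing if $T\ge T_1$, where $T_1$ depends only on $(L,\rho,R)$.*

*(b) Every $N\ge C_R$ is stabilizing, for all $T$.*

*The constant $c$ in (3) is independent of $T$ and $N$.*

*Proof.* Claim (b) follows from (a) and from Theorem 2 applied to $T<T_1$. To prove (a), take $\mu$ to be fixed below, and set
$$\lambda=\sqrt R,\qquad n=1+\lceil\mu^{-1}\ln(1/R)\rceil,\qquad T_1=\max\{T_0,n/R\}.$$
Let $N\ge2n$, $T\ge T_1$ and $k_0=N-n$. Then $T>n$ and $\ln(1/\lambda)/T\le\mu R$, so $\lambda$ is admissible. Furthermore, $\omega_k\ge\lambda^{n/T}\ge R^{R/2}\ge1/2$ for $k_0\le k\le N$.

**Part I.** Define
$$\omega'_k=\omega_k\exp(-\mu(k-k_0)_+),\qquad P'=\sum_{k=0}^{N-1}\omega'_k\big(\|e_k\|^2+\|v_k\|^2\big).$$
We have $\omega'_{N-1}\le R$ and $|\omega'_k-\omega'_{k-1}|\le4\mu\omega'_k$. Apply (15) to each maximal interval of $\{0\le k<N:\omega'_k>\eta\}$, and integrate over $\eta\in(0,1)$. Since $\|e_N\|^2\le P$, this gives
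$$P'\le C(I+S+RP+\mu P').$$
For $k>k_0$, we have $|\omega_k-\omega_{k-1}|\le\mu R\omega_k$. Also $N-1-T<k_0$. Therefore
$$E\le4\mu P'+\mu RP,\qquad RB\le\sqrt R\,(H+P').$$
Since $R\le1$, Proposition 3 gives $S+RP\le C(I+E+RB)$. Combining these bounds yields
$$P'+RP\le C(I+\sqrt RH)+C(\mu+\sqrt R)(P'+RP),$$
with $C$ independent of $\mu$ and $R$. Fix $\mu$ and $R_0$ small enough that
$$P'\le C(I+\sqrt RH).\tag{16}$$

**Part II.** At time $t+1$, follow the previous plan until index $k_0$. From there on, steer towards the zero trajectory using Assumption 2. The cost of the new indices $k_0,\dots,N$ is at most
$$C\|e_{k_0}\|^2+2R\sum_{k=k_0}^N\|v_{k-T}\|^2\le CP'+4\sqrt R\,(H+P').$$
Here we used $k-T<k_0$ and $\omega_{k-T}\ge\lambda/2$. With (16), we obtain
$$V_N(t+1)\le V_N(t)-\ell_t+C(I_t+\sqrt RH_t),\qquad\|e_{k_0|t}\|^2\le C(I_t+\sqrt RH_t).\tag{17}$$

**Part III.** If $N\ge T/2$, then $\omega_0\le\lambda^{1/2}=R^{1/4}$. Otherwise, the distance in the definition of $\omega_0$ equals $N-n\ge n$, and $\omega_0\le R$. By (11),
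$$\sum_{t=0}^K(I_t+\sqrt RH_t)\le\varepsilon(R)\,\Pi_K,\qquad\varepsilon(R)=R^{1/4}+\sqrt R\,(n+1+2/\mu).$$
Note that $\varepsilon(R)\to0$ as $R\to0$.

Apply (15) to the closed loop up to time $K$, followed by the first $k_0$ steps of the prediction made at time $K$. Using (17) and $V_N(0)\le C\sigma_0$, we get
$$\Pi_K\le C\Big(\sigma_0+\|e_{k_0|K}\|^2+\sum_{t=0}^{K-1}\ell_t+V_N(K)\Big)\le C\sigma_0+C\varepsilon(R)\,\Pi_K.$$
After decreasing $R_0$, this implies $\Pi_K\le c\sigma_0$. Part III of the proof of Theorem 2 gives (3). ∎

### C. Academic linear example

For unstable zero dynamics, the choice $R=0$ can fail for every horizon [1, Sec. VI-A]. Related limitations of cheap receding horizon control are studied in [12]. The following quantitative version shows that the order in Theorem 3(a) cannot be improved.

**Proposition 4.** *The plant $x_{t+1}=u_t$, $y_t=2x_t-u_t$, $\mathbb U=\mathbb R$, satisfies Assumptions 1–4 with constants independent of $T$. If $24R\,4^N\le1$, then $N$ is not stabilizing, for any $T$.*

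*Proof.* Only Assumption 4 requires an argument. The identity $u_{k-1}=(u_k+y_k)/2$ for $k\ge1$ gives
$$|u_j|\le2^{-(K-1-j)}|u_{K-1}|+\sum_{j<k<K}2^{-(k-j)}|y_k|,\qquad0\le j<K.$$
It therefore suffices to bound $|u_{K-1}|\le|\Delta u_{K-1}|+|u_{K-1-T}|$. If $K\le T$, the last term is at most $\sqrt{\sigma_0}$. Otherwise, it is at most $|u_{K-1}|/2+(\sum_{k<K}y_k^2)^{1/2}$. Assumption 4 follows in both cases.

Now suppose that $|x_t|$ bounds the modulus of all stored inputs. The plan $u_{k|t}=2^{k+1}x_t$ has zero output and $|\Delta u_{k|t}|\le2^{k+2}|x_t|$. Its cost is at most $6R\,4^Nx_t^2\le x_t^2/4$. Hence $|y_t|\le|x_t|/2$ and $|x_{t+1}|\ge1.5|x_t|$. By induction, the closed loop diverges from $x_0=1$ with zero stored inputs. ∎

### D. Summary

Let $N^*(T,R)$ be the smallest positive integer such that every $N\ge N^*(T,R)$ is stabilizing for all systems that satisfy Assumptions 1–4 with period $T$ and constants $(L,\rho)$.

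**Corollary 2.** *Fix $\rho\in(0,1)$ and a sufficiently large $L$.*

*(a) For $R\ge1$ and $T\ge2$, we have $T<N^*(T,R)\le C_RT$.*

*(b) For $R\le R_0$, we have $\sup_TN^*(T,R)<\infty$. If also $T\ge T_1$, then*
$$\log_4\frac1{24R}<N^*(T,R)\le C\ln\frac1R.$$

*Proof.* Choose $L$ large enough to cover the plants in Theorem 1 and Proposition 4. This choice is independent of $R$ and $T$. These plants give the lower bounds, and Theorems 2 and 3 give the upper bounds. ∎

## VI. Conclusion

Under global assumptions with fixed constants, and without state constraints, the worst-case stabilizing horizon of output regulation MPC is of order $T$ for each fixed weight $R\ge1$. For sufficiently small weights it is bounded in $T$. The input regularization can thus decide whether the scheme has to look further ahead than a full period. It remains open whether the linear upper bound holds with active state constraints, and how the transition between the two regimes occurs for $R_0<R<1$.
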